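# Whose Signals Must Be Private? Folk and Anti-Folk Theorems for Large Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pai, Roth, and Ullman proved an anti-folk theorem for repeated games in which the signals of all $n$ players, taken together, are $(\epsilon,\gamma)$-differentially private. We ask what remains when privacy holds only for coalitions of $n-m$ players. Suppose each player affects each opponent's payoff by $O(1/n)$, and let $\delta$ be the discount factor. If $m\epsilon/\sqrt{1-\delta}$, $m\gamma/(1-\delta)$ and $m/n$ are small, the discounted distribution of play in every equilibrium is an approximate correlated equilibrium of the stage game. If instead $m$ and $m\epsilon/\sqrt{1-\delta}$ are large, every feasible payoff that exceeds a stage Nash payoff by a fixed margin can be approximately sustained under some such monitoring structure. Here $\gamma$ is exponentially small in $m$, and $\delta$ need only exceed a cutoff that depends on the margin.

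For anonymous games and monitoring with a fixed number of actions, $\sqrt{nm/(n-m)}$ takes the place of $m$ in the anti-folk theorem. This is tight up to a factor $\sqrt{\log(1/\epsilon)}$ when $m$ and $n-m$ are large compared with $\log(1/\epsilon)$. Finally, if each player's action has no effect on the joint distribution of his opponents' signals, the outcomes attainable across monitoring structures and discount factors have as their closure exactly the coarse correlated equilibria, provided a strict one exists.

## 1 Introduction

A deviation that nobody can detect cannot be punished. Pai, Roth, and Ullman (2014), henceforth PRU, made this principle quantitative. If the signals in a repeated game are differentially private in each player's action, equilibrium play is nearly myopic. Under private monitoring, however, their hypothesis concerns the entire vector of signals. It requires that all $n$ players would be unable to detect a deviation even after pooling what they have seen.

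The players in this model cannot talk, and each acts on his own signals. It is therefore natural to expect a weaker hypothesis to suffice. Is it enough that no individual can detect a deviation? That no coalition of 99% of the players can? That the deviator's opponents together cannot?

We answer these questions. Suppose every coalition that leaves out $m$ players has private signals. In large games with negligible $\gamma$, the deciding quantity is
$$\frac{m\epsilon}{\sqrt{1-\delta}}.$$
When it is small and $m=o(n)$, discounted average play is an approximate correlated equilibrium (Theorem 2). When it and $m$ are large, a Nash-threat folk theorem holds, with a monitoring structure designed for the target payoff (Theorem 3). In particular, $\epsilon=O(1/n)$ for every coalition of 99% of the players is compatible with cooperation at a discount factor independent of $n$.

The reason is that players pool their signals by acting on them. In our construction, the fact that someone has deviated is split into secret shares, and each share is a recommended action. A deviation changes one action today, but it changes the secret, and this moves order $m$ actions tomorrow. An $\epsilon$-private public signal can detect a change of that size.

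Anonymity limits this effect. If signals and payoffs treat players anonymously, a random coalition serves as an opinion poll of the population. With a fixed number of actions, a fixed $\delta$ and $\epsilon+\gamma=O(1/n)$, privacy for coalitions of any size $k\to\infty$ then gives an anti-folk theorem in large games (Theorem 2). Theorem 4 gives a nearly matching folk theorem for symmetric targets.

The last question has a different answer. Hiding each action from all opponents is *joint* differential privacy. It leaves open a punishment that needs no detection: a deviator can lose track of what the others are about to do. We show that this punishment sustains every strict coarse correlated equilibrium with rational probabilities (Theorem 5), and nothing outside the coarse correlated equilibria.

### 1.1 Related Work

Anti-folk theorems for large populations go back to Green (1980) and Sabourian (1990). Our model, and the device of a deviator who continues from a fictitious history, come from PRU. Sugaya and Wolitzky (2023a) obtained a tight bound on incentives that grows with the square root of the horizon, and Sugaya and Wolitzky (2023b) studied its interaction with population size. Their bounds use the informativeness of the whole signal profile. Awaya and Krishna (2019) use only the signals of the deviator's $n-1$ opponents, and bound equilibrium payoffs by approximate coarse correlated equilibria. Privacy for smaller coalitions places no bound on either kind of informativeness.

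Theorem 1 is the Awaya–Krishna bound with a square-root rate, and we include it only for use later. Awaya (2014) showed by example that non-myopic play is possible when no player learns anything about the others' past behavior. Theorem 5 turns this possibility into a characterization, for any number of players. The idea that a deviation can be deterred because it costs the deviator information appears in Lehrer (1992). Hubáček and Park (2014) implement coarse correlated equilibria of one-shot games by encrypting actions.

Differential privacy is due to Dwork, McSherry, Nissim, and Smith (2006), and its joint version to Kearns, Pai, Roth, and Ullman (2014). Lemma 1 adapts the composition argument of Dwork, Rothblum, and Vadhan (2010).

Secret sharing with one-bit shares is studied by Bogdanov, Ishai, Viola, and Williamson (2016) and by Lin, Cheraghchi, Guruswami, Safavi-Naini, and Wang (2019). Our Lemma 2 uses coset coding (Ozarow and Wyner, 1984) and, as Lin et al. do, lets the shares carry a random seed. We need a version whose shares stay near a prescribed action profile, which detects every unilateral change, and which has distance $\Omega(m)$ even for $m=o(n)$. Ivanisvili, Vershynin, and Xie (2024) find a related contrast between symmetric and general functions in polynomial approximation. Our equilibrium strategies combine Nash reversion (Friedman, 1971) with the stopping rule of Page (1954).

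## 2 Preliminaries

**Stage Game.** There are $n\ge2$ players. Player $i$ has a finite set $A_i$ of at least two actions and a payoff $u_i:A\to[0,1]$, where $A=\prod_jA_j$. Payoffs extend to distributions by expectation. The game is *$\mu$-sensitive* if changing the action of any $j\ne i$ changes $u_i$ by at most $\mu$. Large games are those with $n\mu$ bounded.

**Definition 1.** A distribution $\nu$ on $A$ is an *$\eta$-correlated equilibrium* if for every $i$ and every $\phi:A_i\to A_i$,
$$\mathbb E_{a\sim\nu}\big[u_i(\phi(a_i),a_{-i})-u_i(a)\big]\le\eta .$$
It is an *$\eta$-coarse correlated equilibrium* if this holds for every constant $\phi$. We omit $\eta$ when it is zero. A coarse correlated equilibrium is *strict with margin $\Delta>0$* if the left side is at most $-\Delta$ for every $i$ and every constant $\phi$.

**Monitoring.** Periods are $t=0,1,\dots$. After a profile $a$ is played, a signal profile $s$ is drawn from a distribution $P_a$ on a finite set $\prod_iS_i$, and player $i$ sees $s_i$. The monitoring structure has no memory and is the same in every period. For a coalition $K$, write $P_a^K$ for the law of $s_K$.

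Two distributions $P,Q$ are *$(\epsilon,\gamma)$-close* if $P(E)\le e^\epsilon Q(E)+\gamma$ and $Q(E)\le e^\epsilon P(E)+\gamma$ for every event $E$.

**Definition 2.** Monitoring is *$k$-wise $(\epsilon,\gamma)$-private* if $P_a^K$ and $P_{a'}^K$ are $(\epsilon,\gamma)$-close whenever $|K|=k$ and $a,a'$ differ in one coordinate. It is *jointly $(\epsilon,\gamma)$-private* if $P_a^{-i}$ and $P_{a'}^{-i}$ are $(\epsilon,\gamma)$-close whenever $a,a'$ differ only in coordinate $i$.

Throughout, $m=n-k$. The hypothesis of PRU is the case $m=0$.

**Definition 3.** Suppose all players have the same $q$ actions. The game is *anonymous* if each $u_i$ is unchanged by permuting the actions of $i$'s opponents. Monitoring is *anonymous* if permuting the action profile permutes the signal profile in the same way, in distribution.

Monitoring has *no observable deviations* if every $s_i\in S_i$ has positive probability under every $a$.

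**Strategies and Solution Concepts.** A strategy maps a player's past actions and signals to a mixed action. The *outcome* of a strategy profile $\sigma$ is the distribution
$$\nu_\sigma(a)=(1-\delta)\sum_{t\ge0}\delta^t\Pr\nolimits_\sigma[a^t=a],$$
and player $i$'s payoff is $u_i(\nu_\sigma)$. Our anti-folk theorems cover all Nash equilibria. They concern this average, whereas those of PRU apply history by history.

Our folk theorems produce sequential equilibria through the following fact. With no observable deviations, every Nash equilibrium induces the same distribution over paths as some sequential equilibrium (Sekiguchi, 1997; Mailath and Samuelson, 2006, Section 12.2).

We write
$$\tau=\frac{\delta}{1-\delta},\qquad \psi=2\epsilon\sqrt\tau+3\gamma\tau .$$
The weights $(1-\delta)\delta^t$ give $t$ mean $\tau$. By Jensen's inequality, the discounted average of $2\epsilon\sqrt t+3\gamma t$ is at most $\psi$.

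## 3 When Partial Privacy Yields Anti-Folk Theorems

The idea is to let a coalition simulate the game by itself, guessing the actions of everyone else. If its signals are private and its guesses are nearly right, the simulation resembles real play whether or not someone deviates.

Fix a coalition $K$, strategies $\sigma_K$, and a distribution $R_{a_K}$ on $S_K$ for each $a_K$. In the *reference process*, the coalition plays $\sigma_K$ and its signals are drawn from $R_{a_K}$.

We compare this with any play of the real game in which each $j\in K$ draws an *intended* action by applying $\sigma_j$ to his past intended actions and signals. His actual action may differ. The coalition's *view* $V_t$ consists of its intended actions through period $t$ and its signals before period $t$. Let $V_t^*$ be the view in the reference process.

**Lemma 1.** *Suppose that in each period $\ell$, the law of $s_K^\ell$ given everything preceding it is joined to $R_{a_K^\ell}$ by a chain of at most $D_\ell$ steps, each between $(\epsilon,\gamma)$-close distributions. Here $a_K^\ell$ is the intended profile, and $D_\ell$ is determined before the signal is drawn. Then*
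$$d_{TV}(V_t,V_t^*)\le 2\epsilon\Big(\sum_{\ell<t}\mathbb E D_\ell^2\Big)^{1/2}+3\gamma\sum_{\ell<t}\mathbb E D_\ell .$$

The proof is in the appendix.

### 3.1 Joint Privacy

**Theorem 1.** *Under jointly $(\epsilon,\gamma)$-private monitoring, every Nash equilibrium outcome is a $\psi$-coarse correlated equilibrium.*

*Proof.* Fix an equilibrium $\sigma$, a player $i$ and an action $b\in A_i$. Let $K$ consist of $i$'s opponents, and set $R_{a_K}=P^K_{(b,a_K)}$. The reference process describes the opponents' play when $i$ always plays $b$. Apply Lemma 1 to equilibrium play with $D_\ell=1$ and average over $t$. It follows that always playing $b$ earns at least $\mathbb E_{\nu_\sigma}u_i(b,a_{-i})-\psi$. This cannot exceed $u_i(\nu_\sigma)$. ∎

### 3.2 Coalition Privacy

With $k$-wise privacy we may put the deviator inside the coalition. His own information then survives the deviation, which gives correlated equilibrium.

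**Theorem 2.** *Fix a $\mu$-sensitive game and $k$-wise $(\epsilon,\gamma)$-private monitoring, with $k\ge1$. Every Nash equilibrium outcome is an $\eta$-correlated equilibrium for*
$$\eta=2D\mu+2(D+1)\psi,$$
*where $D=m$. If the game and the monitoring are anonymous and $2\le k<n$, one may instead take*
$$D=\sqrt{qnm/k}+q/2 .$$

*Proof.* Fix an equilibrium $\sigma$, a player $i$ and a map $\phi$. Let $K$ consist of $i$ and a uniformly random set of $k-1$ opponents. We define a guess $F(a_K)\in A$ that agrees with $a_K$ on $K$, together with its error $D_K(a)$.

In the general case, $F$ gives the outsiders arbitrary fixed actions, and $D_K(a)=m$.

In the anonymous case, take $m$ times the empirical distribution of the actions of $K\setminus\{i\}$. Round each entry up or down so that the total remains $m$, and let $F$ give the outsiders this histogram. Let $D_K(a)$ be half the $\ell_1$ distance between their guessed and true histograms. Changing $D_K(a)$ actions turns $a$ into $F(a_K)$, up to a permutation of the outsiders. Such a permutation affects neither $P_a^K$ nor $u_i$.

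We claim that in both cases
$$\mathbb E_K\,D_K(a)^2\le D^2\qquad\text{for every }a. \tag{1}$$
Only the anonymous case needs an argument. Put $N=n-1$. Let $p_b$ be the fraction of $i$'s opponents who play $b$, and let $Y_b$ be the number of them in $K$. Before rounding, the error in entry $b$ is
$$\frac{mY_b}{k-1}-(Np_b-Y_b)=\frac N{k-1}\big(Y_b-(k-1)p_b\big).$$
Since $Y_b$ is hypergeometric, the mean square of this error is
$$\frac{N^2m\,p_b(1-p_b)}{(k-1)(N-1)}\le\frac{4nm\,p_b}{k}.$$
By Cauchy–Schwarz, the $\ell_1$ error has root mean square at most $2\sqrt{qnm/k}$. Rounding adds at most $q$. This proves (1).

Now let $i$ deviate by drawing intended actions $a_i^t$ from $\sigma_i$ and always playing $\phi(a_i^t)$. Let $U_t$ and $U_t'$ be the expectations of $u_i(\phi(a_i^t),a_{-i}^t)$ under equilibrium play and under this deviation, respectively. Thus $U'_t$ is the deviator's actual payoff in period $t$.

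Fix $K$ and set $R_{a_K}=P^K_{F(a_K)}$. Lemma 1 applies to both plays, with the same reference process and with $D_\ell=D_K(a^\ell)+1$. The extra step replaces $i$'s actual action by his intended one. Moreover, $u_i(\phi(a_i^t),a_{-i}^t)$ is within $\mu D_K(a^t)$ of
$$u_i\big(\phi(a_i^t),F(a_K^t)_{-i}\big),$$
which is a $[0,1]$-valued function of the view.

Neither play depends on $K$. We may therefore average over $K$, and (1) and Jensen's inequality give
$$|U_t-U_t'|\le2D\mu+2(D+1)\big(2\epsilon\sqrt t+3\gamma t\big).$$
The discounted average of $U_t'$ is at most $u_i(\nu_\sigma)$. That of $U_t$ is $\mathbb E_{\nu_\sigma}u_i(\phi(a_i),a_{-i})$. The theorem follows. ∎

## 4 Secret Sharing Yields Folk Theorems

### 4.1 Coalition Privacy

#### 4.1.1 Storing a deviation in the action profile

The monitoring structure has no memory, so we keep the record of a deviation in the players' actions. One set of profiles will mean that nobody has deviated, and a distant set will mean that somebody has. Distances between profiles are Hamming distances.

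**Definition 4.** Let $r\ge1$ be an integer. Distributions $\pi_0,\pi_1$ on $A$, with supports $W_0,W_1$, are *$r$-separated* if:

1. distinct elements of $W_0$ are at distance at least $2$;
2. every element of $W_0$ is at distance at least $r+1$ from every element of $W_1$;
3. each player's marginal has the same support under $\pi_0$ and $\pi_1$.

Given such a pair and $\epsilon>0$, define the *sharing monitor* as follows. After profile $a$, it draws $x\sim\pi_0$ if $a\in W_0$, and $x\sim\pi_1$ otherwise. Independently, it draws $y\in\{-1,+1\}$ with
$$\log\frac{\Pr[y=+1]}{\Pr[y=-1]}=\epsilon\Big(\min\{\operatorname{dist}(a,W_0),r\}-\frac r2\Big).$$
Player $i$ sees $(x_i,y)$, a recommended action and one public bit.

By condition 3 there are no observable deviations. A unilateral change moves the log-odds of $y$ by at most $\epsilon$. Hence, if $\pi_0$ and $\pi_1$ have $(\epsilon',\gamma)$-close marginals on every set of $k$ players, the sharing monitor is $k$-wise $(\epsilon+\epsilon',\gamma)$-private.

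**Proposition 1.** *Let $\pi_0,\pi_1$ be $r$-separated, let $\alpha$ be a stage Nash equilibrium, and let $0<\Delta\le1$. Suppose $u_i(\pi_0)\ge u_i(\alpha)+\Delta/2$ for all $i$. Put $\kappa=\epsilon r/2$, and suppose*
$$\delta\ge1-\frac{\Delta}{100},\qquad \zeta:=\frac{2^{14}(1-\delta)}{\kappa^2\Delta^2}\le\frac12 .$$
*Then under the sharing monitor there is a sequential equilibrium that gives each player $i$ a payoff within $\zeta+(1-\delta)$ of $u_i(\pi_0)$.*

*Proof.* Let
$$p=\frac1{1+e^\kappa},\qquad \lambda=1-2p=\tanh\frac\kappa2,\qquad H=\Big\lfloor\frac{\Delta\lambda}{32(1-\delta)}\Big\rfloor .$$
We have $\lambda\ge\frac25\min\{\kappa,1\}$. If $\kappa\ge1$, the condition on $\delta$ makes the quantity inside the floor at least $1$. If $\kappa<1$, the condition on $\zeta$ makes it at least $2/\kappa$. In both cases
$$\kappa H\ge1,\qquad \frac{\Delta\lambda}{64(1-\delta)}\le H\le\frac{\Delta\lambda}{32(1-\delta)}. \tag{2}$$

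*Strategies.* The players keep a public counter, with $X_0=0$ and $X_{t+1}=\max\{0,X_t+y^t\}$. In period $0$ they play a fixed element of $W_0$. They then follow their latest recommendations until the first period $\Theta$ with $X_\Theta=H$. From then on they play $\alpha$. It suffices to show that this is a Nash equilibrium with the stated payoffs.

*False alarms.* Under obedience, every profile before $\Theta$ lies in $W_0$. The bits are then independent, equal $+1$ with probability $p$, and are independent of the recommendations. Let $f(z)=\mathbb E[\delta^\Theta\mid X_0=z]$ for this walk.

The expected time $t_z$ to move from $z$ to $z+1$ satisfies $t_0=1/p$ and $t_z=1/p+\frac{1-p}{p}t_{z-1}$. So $t_z\ge(z+1)/p$. Also
$$\frac{\lambda^2}{p}=\frac{(e^\kappa-1)^2}{e^\kappa+1}\ge\frac{\kappa^2}2 .$$
Starting from $0$, (2) therefore gives
$$\mathbb E\Theta\ge\frac{H^2}{2p}\ge\frac{H^2\kappa^2}{4\lambda^2}\ge\frac1{(1-\delta)\zeta}.$$

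For a given sequence of bits, a walk started at $0$ reaches $H$ no sooner than one started higher. Hence $\Pr[\Theta>jt]\le\Pr[\Theta>t]^j$. Summing over $j\ge0$ gives $\Pr[\Theta\le t]\le t/\mathbb E\Theta$, and so
$$f(0)=(1-\delta)\sum_t\delta^t\Pr[\Theta\le t]\le\frac{\tau}{\mathbb E\Theta}\le\zeta .$$
This proves the payoff claim, with the term $1-\delta$ accounting for period $0$.

*The value of obedience.* Suppose nobody has deviated and the counter is at $H-h$, where $1\le h\le H$. Until the walk hits $0$ or $H$, the process $e^{\kappa X_t}$ is a martingale. The walk therefore reaches $H$ before $0$ with probability at most $e^{-\kappa h}$. By concavity and $\kappa H\ge1$,
$$1-f(H-h)\ge(1-e^{-\kappa h})(1-f(0))\ge\frac h{4H}.$$
Condition on the entire past, including all current recommendations. Player $i$'s continuation payoff from obedience exceeds $u_i(\alpha)$ by at least
$$\frac\Delta2\cdot\frac h{4H}-(1-\delta)\ \ge\ \frac{3h(1-\delta)}\lambda . \tag{3}$$
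The subtracted term allows for an unfavorable current profile, and the inequality uses (2).

*The value of deviating.* Suppose instead that $i$ deviates now for the first time, and behaves arbitrarily afterwards. By condition 1, today's profile is outside $W_0$, so tomorrow's recommendations lie in $W_1$. Whatever $i$ then does, condition 2 puts tomorrow's profile at distance at least $r$ from $W_0$. By induction this remains true until $\Theta$.

From tomorrow on, the counter thus has upward drift at least $\lambda$, and it starts at most $h+1$ below $H$. By optional stopping, the expected number of periods before reversion, including today, is at most
$$1+\frac{h+1}\lambda\le\frac{3h}\lambda .$$
Player $i$ earns at most $1$ in each of them, and at most $u_i(\alpha)$ in expectation afterwards. His continuation payoff exceeds $u_i(\alpha)$ by at most $3h(1-\delta)/\lambda$. By (3), no first deviation is profitable. ∎

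#### 4.1.2 General monitoring

To match Theorem 2 we need separation of order $m$, while any $m$ missing shares hide the secret.

**Lemma 2.** *For every $\rho\in(0,1/4]$ there is $m_0$ with the following property. Let $m_0\le m<n$, fix a $\mu$-sensitive game, and let $\nu$ be any distribution on $A$. Then there is an $r$-separated pair $\pi_0,\pi_1$, with $r\ge\rho m/100$, such that:*

* *on every set of $n-m$ players, their marginals are within total variation $\gamma=e^{-\rho m/100}$;*
* *$|u_i(\pi_0)-u_i(\nu)|\le\rho(3+2n\mu)$ for every $i$.*

*Proof.* Put $d=\lfloor\rho m/8\rfloor$ and $r=\lfloor d/8\rfloor$. For large $m$ we have $r\ge\rho m/100$.

*A list of vectors.* There is a list of $8d$ nonzero vectors in $\mathbb F_2^d$ such that every nonzero linear functional equals $1$ on at least a quarter of the list. Indeed, for independent uniform nonzero vectors, Hoeffding's inequality and a union bound give failure probability at most $2^de^{-d}<1$. Fix such a list.

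The number of sums of at most $r$ of its entries is at most
$$(8ed/r)^r\le(64e)^{d/8}<2^d .$$
Fix a vector $v^*$ that is not such a sum.

*Templates.* A random *template* is drawn as follows. Draw $a\sim\nu$, and for each player $j$ name an action $\bar a_j\ne a_j$. Independently across players, declare $j$ to be

* fixed at $a_j$ with probability $1-2\rho$,
* fixed at $\bar a_j$ with probability $\rho$,
* free with probability $\rho$.

Also give each $j$ an independent uniform entry $v_j$ of the list.

For $b\in\{0,1\}$, a *$b$-profile* of the template is specified by a set $J$ of free players with $\sum_{j\in J}v_j=bv^*$. Members of $J$ play $\bar a_j$, the other free players play $a_j$, and fixed players play their fixed actions. The empty set always gives a $0$-profile.

Say that a set $E$ of players *covers* the template if the vectors of its free members span $\mathbb F_2^d$. In that case some set $J^*\subseteq E$ of free players has sum $v^*$. The map $J\mapsto J\triangle J^*$ is then a bijection from $0$-profiles to $1$-profiles that changes no action outside $E$.

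By a union bound over functionals, a given $E$ with $|E|\ge m$ fails to cover with probability at most
$$2^d(1-\rho/4)^{|E|}\le e^{-\rho|E|/8}.$$

*A family of templates.* Draw $L=\lceil2n/\gamma\rceil$ independent templates, and note that $L\le3ne^{\rho n/100}$. We require four properties.

(a) Every set of $m$ players covers all but at most $\gamma L$ templates. For large $m$, the Chernoff bound gives failure probability at most
$$2^n\big(e^{1-\rho m/8}/\gamma\big)^{\gamma L}\le2^{-n}.$$

(b) Every set of $n-1$ players covers every template. The failure probability is at most $nLe^{-\rho(n-1)/8}$.

(c) For any two templates, at least $\rho n/2$ players are fixed in both, at different actions. Given the two draws from $\nu$, each player has this property independently, with probability at least $\min\{2\rho(1-2\rho),(1-2\rho)^2\}\ge\rho$. The failure probability is at most $L^2e^{-\rho n/8}$.

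(d) For every $i$, the average over templates of $i$'s expected payoff from a uniform $0$-profile is within $\rho$ of its mean. By Hoeffding's inequality, the failure probability is at most $2ne^{-2L\rho^2}$.

For $m_0$ large these probabilities sum to less than one. Fix a family with all four properties. Let $\pi_b$ choose a uniform template from the family and then a uniform $b$-profile, which exists by (b).

*Verification.* By (c), profiles of different templates are at distance at least $\rho n/2\ge r+1$. Within a template, two distinct $0$-profiles differ on a set whose vectors sum to zero, and this cannot be a single player. A $0$-profile and a $1$-profile differ on a set whose vectors sum to $v^*$, and this must have more than $r$ players. By (b) and the bijection, each player's marginals under $\pi_0$ and $\pi_1$ agree. The pair is therefore $r$-separated.

Property (a) and the bijection give the total variation bound. Finally, in a random template each player is fixed at $a_j$ except with probability $2\rho$. The mean in (d) is thus within $2\rho(1+n\mu)$ of $u_i(\nu)$. ∎

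**Theorem 3.** *For all $\Lambda>0$ and $\Delta,\beta\in(0,1]$ there are $C,c>0$ with the following property. Fix a $\mu$-sensitive game with $n\mu\le\Lambda$, a stage Nash equilibrium $\alpha$, and a distribution $\nu$ on $A$ with $u_i(\nu)\ge u_i(\alpha)+\Delta$ for all $i$. Suppose*
$$\delta\ge1-\Delta/100,\qquad C\le m<n,\qquad m\epsilon\ge C\sqrt{1-\delta}.$$
*Then there is an $(n-m)$-wise $(\epsilon,e^{-cm})$-private monitoring structure with no observable deviations, and a sequential equilibrium under it that gives each $i$ a payoff within $\beta+(1-\delta)$ of $u_i(\nu)$.*

*Proof.* Apply Lemma 2 with
$$\rho=\frac{\min\{\beta,\Delta\}}{2(3+2\Lambda)}, \tag{4}$$
and let $c=\rho/100$. The sharing monitor has the required privacy, and $u_i(\pi_0)$ is within $\min\{\beta,\Delta\}/2$ of $u_i(\nu)$. Since $\kappa\ge\rho m\epsilon/200$, we have $\zeta\le\beta/2$ for $C$ large. Apply Proposition 1. ∎

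Theorems 2 and 3 together locate the threshold.

**Corollary 1.** *Consider a sequence of games with $n\mu$ bounded, $m\to\infty$ and $m=o(n)$. Suppose $\log(1/\gamma)=o(m)$ and $m\gamma=o(1-\delta)$.*

* *If $m\epsilon/\sqrt{1-\delta}\to0$, every equilibrium outcome under every $(n-m)$-wise $(\epsilon,\gamma)$-private monitoring structure is an $o(1)$-correlated equilibrium.*
* *If $m\epsilon/\sqrt{1-\delta}\to\infty$, fix $\Delta\in(0,1]$ and suppose $\delta\ge1-\Delta/100$. Every feasible payoff that exceeds a stage Nash payoff by $\Delta$ in each coordinate is within $o(1)+(1-\delta)$ of a sequential equilibrium payoff under some such structure.*

#### 4.1.3 Anonymous monitoring

An anonymous monitor can only count. We can still store the secret in the residue of the number of players who take a given action, provided the modulus is smaller than the coalition's polling error.

**Theorem 4.** *For all $\Lambda>0$ and $\Delta,\beta\in(0,1]$ there is $C$ with the following property. Fix an anonymous $\mu$-sensitive game with $n\mu\le\Lambda$ and a stage Nash equilibrium $\alpha$. Let $a^*$ be a profile in which everyone takes the same action, with $u_i(a^*)\ge u_i(\alpha)+\Delta$ for all $i$. Suppose $0<\epsilon\le1/2$, $\delta\ge1-\Delta/100$, and*
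$$\min\{k,m\}\ge C\log\frac1\epsilon,\qquad \epsilon\sqrt{\frac{nm}k}\ge C\sqrt{(1-\delta)\log\frac1\epsilon}.$$
*Then there is an anonymous, $k$-wise $(\epsilon,0)$-private monitoring structure with no observable deviations, and a sequential equilibrium under it that gives each $i$ a payoff within $\beta+(1-\delta)$ of $u_i(a^*)$.*

The proof is in the appendix.

### 4.2 Joint Privacy

Under joint $(0,0)$-privacy, the opponents of a deviator carry on exactly as before. They can nevertheless coordinate on a random sequence that he is no longer able to compute.

**Theorem 5.** *Fix any stage game, and let $\nu$ be a coarse correlated equilibrium that has rational probabilities and is strict with margin $\Delta$. For every $\delta>1/(1+\Delta)$ there is a jointly $(0,0)$-private monitoring structure with no observable deviations, and a sequential equilibrium under it in which $a^1,a^2,\dots$ are independent draws from $\nu$.*

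*Proof.* Choose $M$ and $g:\mathbb Z_M\to A$ so that $g$ maps the uniform distribution to $\nu$. Since $\Delta\delta/(1-\delta)>1$, we can choose $T$ with $\Delta(\delta+\dots+\delta^T)\ge1$.

*Monitoring.* In each period $t$, draw independent uniform *keys* $z^t(j,b,\ell)\in\mathbb Z_M$, one for each player $j$, action $b\in A_j$ and lag $\ell\in\{1,\dots,T\}$. Player $i$ sees every key with $j\ne i$. Of his own keys, he sees only those with $b$ equal to the action he just played, listed by lag.

The signals of $i$'s opponents do not involve $a_i$, so joint privacy is exact. Each player's own signal is uniform, so there are no observable deviations.

*Strategies.* Define $\theta_0=0$ and
$$\theta_t=\sum_{\ell=1}^{\min\{T,t\}}\ \sum_{j=1}^n z^{t-\ell}\big(j,g_j(\theta_{t-\ell}),\ell\big).$$
This sequence is a function of the keys alone. The key $z^s(j,b,\ell)$ has no effect on it before period $s+\ell$. It follows that $\theta_1,\theta_2,\dots$ are independent and uniform.

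Player $i$ is to play $g_i(\theta_t)$ in period $t$. If he has always done so, he has seen every key needed to compute $\theta_t$.

*Incentives.* Let $i$ use any strategy. His opponents continue to play $g_{-i}(\theta_t)$. Say that $i$ *errs* in period $t$ if $a_i^t\ne g_i(\theta_t)$. Call $t$ *blind* if he erred in one of the preceding $T$ periods.

We claim that $\theta_t$ is uniform conditional on $t$ being blind and on $a_i^t$. Condition also on the last period $s<t$ in which he erred, and on $\theta_s$. Player $i$ did not see the key $z^s(i,g_i(\theta_s),t-s)$, and it affects nobody's action before period $t$. Varying this key, with all other randomness held fixed, thus preserves all the conditioning events. It also shifts $\theta_t$ through every value. This proves the claim.

Compare $i$'s payoff in each period with $u_i(g(\theta_t))$.

* Conditional on the period being blind, he loses at least $\Delta$ in expectation, by the claim.
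* In any other period, he gains at most $1$ if he errs and nothing if he does not.

An error in a period that is not blind is followed by $T$ blind periods, and these blocks are disjoint. His total gain is therefore at most
$$(1-\delta)\sum_t\delta^t\Pr[t\text{ is not blind and }i\text{ errs at }t]\,\Big(1-\Delta\sum_{\ell=1}^T\delta^\ell\Big)\le0 .$$
The strategies form a Nash equilibrium, which suffices. ∎

**Corollary 2.** *Suppose the stage game has a strict coarse correlated equilibrium. Take the sequential equilibrium outcomes over all $\delta<1$ and all jointly $(0,0)$-private monitoring structures. The closure of this set is exactly the set of coarse correlated equilibria.*

*Proof.* Theorem 1 gives one inclusion. For the other, a proper mixture of any coarse correlated equilibrium with a strict one is strict, and strictness is an open condition. Strict equilibria with rational probabilities are therefore dense among the coarse correlated equilibria. Apply Theorem 5 and let $\delta\to1$. ∎

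**Remark 1.** The incentive arguments in Proposition 1 and Theorem 5 remain valid if the deviator also learns all past action profiles. The equilibria therefore survive the addition of any other signals that are drawn independently given the action profile and have no observable deviations. The privacy parameters of the two signal structures add. In particular, we may add signals from which realized payoffs can be computed, as the model of PRU requires.

## 5 Examples of Games with Partial Privacy

In both examples, payoffs are affine in the histogram of actions, given one's own action. To supply realized payoffs, publish the action of one uniformly sampled player, replaced with probability $1/2$ by a uniformly random action. This signal is anonymous and $(q/n,0)$-private, and each player can compute from it an unbiased estimate of his payoff. By Remark 1 it can be added to the constructions below.

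### 5.1 Public Goods

Let $a_i\in\{0,1\}$ and
$$u_i(a)=\frac{1-a_i}3+\frac2{3(n-1)}\sum_{j\ne i}a_j .$$
Universal contribution pays $2/3$, and the stage equilibrium pays $1/3$. In an $\eta$-correlated equilibrium each player contributes with probability at most $3\eta$.

Fix $\delta\ge299/300$, and let $\epsilon=n^{-3/4}$ and $\gamma=n^{-2}$. Theorems 2–4 give the following conditions on the size $k$ of the coalitions whose signals are private.

| Monitoring | Contributions vanish in every equilibrium | Payoffs of at least $\frac23-(1-\delta)-o(1)$ are possible |
|---|---|---|
| General | $n-k=o(n^{3/4})$ | $n-k=\omega(n^{3/4})$ |
| Anonymous | $k=\omega(\sqrt n)$ | $k=o(\sqrt n/\log n)$ |

For very small $k$, the last entry uses the fact that privacy for larger coalitions implies privacy for smaller ones. With anonymous monitoring, keeping groups of slightly more than $\sqrt n$ players uninformed rules out cooperation. With general monitoring, even groups of $n-n^{0.8}$ players are too small.

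### 5.2 Undercutting

Let the actions be $0,\dots,8$, and let $u_i$ be the average of $w(a_i,a_j)$ over $j\ne i$, where
$$w(a,a+1)=1,\qquad w(a,a)=\tfrac34\ \ (a\ge1),\qquad w(0,b)=\tfrac18\ \ (b\ne1),$$
and all other values are zero.

Once all actions above $a\ge1$ are removed, $a$ is strictly dominated by the mixture with weight $3/4$ on $a-1$ and $1/4$ on $0$. The unique correlated equilibrium therefore has everyone play $0$, and pays $1/8$.

Now let everyone play the same uniformly random action from $\{1,\dots,8\}$. This pays $3/4$, while every fixed action earns less than $1/4$. By Theorem 5, the payoff $3/4$ is sustained under exact joint privacy for every $n$ and every $\delta>2/3$. The private monitoring theorem of PRU thus does not extend to joint privacy, even in large anonymous games.

## 6 Conclusions and Open Questions

The anti-folk theorem survives weaker privacy hypotheses, but only up to a point. In general large games with negligible $\gamma$, and within the range of Corollary 1, the number of players that can be left out is of order $\sqrt{1-\delta}/\epsilon$. Under anonymity, far smaller coalitions suffice. Exempting the deviator's own signal changes the relevant solution concept to coarse correlated equilibrium.

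Our folk theorems use monitoring structures built for the purpose. They determine what privacy alone implies, and do not describe what a typical structure allows. Three questions remain. Does Theorem 3 hold with $\gamma=0$? Which of Theorems 2 and 4 is responsible for the factor $\sqrt{\log(1/\epsilon)}$ between them? Can Nash threats be replaced by minmax threats at the same threshold? For the last question the shares may have to identify the deviator, which takes $\log n$ bits where we use one.

## Appendix

**Proof of Lemma 1.** Suppose $P$ is joined to $R$ by a chain of at most $D$ steps. We first find $P'$ with
$$d_{TV}(P,P')\le3D\gamma+D^2\epsilon^2,\qquad \mathrm{KL}(P'\|R)\le D^2\epsilon^2/2. \tag{5}$$
If $D\epsilon>1$, take $P'=R$.

Otherwise, iterating the definition shows that $P$ and $R$ are $(D\epsilon,3D\gamma)$-close. Clip $P$ pointwise to the interval $[e^{-D\epsilon}R,e^{D\epsilon}R]$. The mass removed and the mass added are each at most $3D\gamma$. Restore total mass one within these intervals, either only adding mass or only removing it. The result $P'$ satisfies $d_{TV}(P,P')\le3D\gamma$. Since $|\log(P'/R)|\le D\epsilon$ on their common support, Hoeffding's lemma gives
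$$1=\mathbb E_{P'}e^{-\log(P'/R)}\le\exp\big(-\mathrm{KL}(P'\|R)+D^2\epsilon^2/2\big).$$
This proves (5).

Now run a shadow view $\tilde V$ alongside the real play. While the two views agree, the shadow copies the intended actions. It draws its signal from the distribution $P'$ given by (5), maximally coupled with the real signal. After the first disagreement, it evolves as the reference process does, using fresh randomness.

Put $B=\epsilon(\sum_{\ell<t}\mathbb ED_\ell^2)^{1/2}$. By (5),
$$\Pr[\tilde V_t\ne V_t]\le3\gamma\sum_{\ell<t}\mathbb ED_\ell+B^2 .$$

Given its own past, the shadow chooses actions with the same law as the reference process. Its signal law is a mixture of the current reference law $R$ and distributions $P'$ satisfying (5). Convexity and the chain rule for relative entropy give $\mathrm{KL}(\tilde V_t\|V_t^*)\le B^2/2$. By Pinsker's inequality, $d_{TV}(\tilde V_t,V_t^*)\le B/2$.

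If $B\le1$, then $B^2+B/2\le2B$ and the lemma follows. If $B>1$, it is trivial. ∎

**Proof of Theorem 4.** Call the common action in $a^*$ action $0$, and call some other action $1$. Take $\rho$ as in (4), and set
$$h=\min\{k,m\},\qquad G=k+h,\qquad g=\lfloor n/G\rfloor,\qquad Q=\Big\lfloor\sqrt{\rho h/\log(40/\epsilon)}\Big\rfloor .$$
For $C$ large, $Q\ge2$.

Define $\pi_b$ as follows. Choose $G$ disjoint groups of $g$ players uniformly at random. Independently, draw $G$ independent Bernoulli$(\rho)$ bits, conditioned on their sum being congruent to $bQ$ modulo $2Q$. Each group plays its bit, and all remaining players play $0$. The estimate below shows that both conditioning events have positive probability.

*Privacy.* For $-Q<j\le Q$,
$$\big|1-\rho+\rho e^{\mathrm i\pi j/Q}\big|^2=1-4\rho(1-\rho)\sin^2\frac{\pi j}{2Q}\le e^{-2\rho j^2/Q^2}.$$
By Fourier inversion, a sum of at least $h$ unconditioned bits takes each residue modulo $2Q$ with probability between $(1-\xi)/(2Q)$ and $(1+\xi)/(2Q)$, where
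$$\xi=2\sum_{j\ge1}(\epsilon/40)^{j^2}\le\epsilon/10 .$$
By Bayes' rule, conditioning on either residue multiplies the probability of any value of any $k$ bits by a factor between $\frac{1-\xi}{1+\xi}$ and $\frac{1+\xi}{1-\xi}$. We have $2\log\frac{1+\xi}{1-\xi}\le\epsilon/2$.

A coalition of $k$ players meets at most $k$ groups. Its marginals under $\pi_0$ and $\pi_1$ are therefore $(\epsilon/2,0)$-close given the grouping, and hence also after averaging over groupings.

*Separation.* The number of players who take action $1$ is an even multiple of $gQ$ under $\pi_0$, and an odd multiple under $\pi_1$. This gives conditions 1 and 2 of Definition 4 with $r=gQ-1\ge gQ/2$. Condition 3 follows from the privacy bound.

If $k\ge n/2$, then $g=1$ and $h=m$. If $k<n/2$, then $h=k$ and $g\ge n/(4k)$. In both cases $g\sqrt h\ge\frac14\sqrt{nm/k}$. Hence
$$r\ge c'\sqrt{\frac{nm}{k\log(1/\epsilon)}}$$
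for some $c'>0$ depending only on $\rho$.

*Equilibrium.* Under $\pi_0$, each player takes action $1$ with probability at most $\rho\frac{1+\xi}{1-\xi}\le2\rho$. So
$$|u_i(\pi_0)-u_i(a^*)|\le2\rho(1+\Lambda)\le\min\{\beta,\Delta\}/2 .$$
Use the sharing monitor with parameter $\epsilon/2$. It is $k$-wise $(\epsilon,0)$-private, and it is anonymous because $\pi_0$ and $\pi_1$ are exchangeable. With $\kappa=\epsilon r/4$, the hypothesis gives $\zeta\le\beta/2$ for $C$ large. Proposition 1 completes the proof. ∎
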